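# Role dynamics favour Bourgeois over anti-Bourgeois in the Owner-Intruder game with costly fights

Claude

*Autonomous unpublished manuscript*

**keywords**: replicator dynamics, state based models, Owner-Intruder game, respect for ownership, equilibrium selection, reproductive value

**Abstract:**
In the classical Owner-Intruder game the Bourgeois and anti-Bourgeois conventions are mirror images, yet only the first is common in nature. We prove that this symmetry is broken when roles are won and lost in the contests themselves. The setting is the four-strategy state based replicator dynamics of Argasinski and Rudnicki. We assume no difference in fighting ability, no weak selection and no separation of timescales. Suppose that both conventions are linearly stable, and that the population starts at or below the fight-free equilibrium densities, with roles independent of strategy. If Bourgeois is present and at least as frequent as anti-Bourgeois, and some Hawks or Doves are present, then the population converges to pure Bourgeois. If Hawks and Doves are both present, anti-Bourgeois faces a positive threshold, below which it loses to arbitrarily rare Bourgeois. Under an explicit inequality on the parameters and a bound on the initial Hawk densities, anti-Bourgeois dies out and Bourgeois persists even where pure Bourgeois is unstable. We also treat graded contests in which escalation helps to win and is less useful against an escalating opponent. There, every finite role-blind polymorphism at equilibrium is invaded by the owner-aggressive combinations of its actions and resists their mirror images.

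## 1 Introduction

The Owner-Intruder game is the standard evolutionary model of respect for ownership (Maynard Smith and Parker 1976; Maynard Smith 1982). When fights are costly it has two stable conventions. Bourgeois escalates as Owner and yields as Intruder, while anti-Bourgeois does the opposite. If roles are assigned by a fair coin, the replicator dynamics (Gaunersdorfer et al. 1991) commutes with the exchange of these strategies, so their basins of attraction are mirror images. Nevertheless, animals commonly respect ownership and very rarely follow the opposite rule. Explaining this is a long-standing problem (Sherratt and Mesterton-Gibbons 2015).

One explanation adds an asymmetry. For example, strong fighters accumulate among Owners (Leimar and Enquist 1984). Another approach lets the outcome of a contest determine future roles. This can destabilize Bourgeois, since permanent losers have no reason to obey the convention (Grafen 1987), and it need not remove anti-Bourgeois (Mesterton-Gibbons 1992; Mesterton-Gibbons and Sherratt 2014). The closest earlier conclusion to ours is due to Kokko et al. (2006). They computed evolutionary trajectories of aggressiveness in a model with population feedback, and found that ancestors with no respect for ownership most likely evolve complete or partial respect. In contrast, simulations of learning on dynamic networks favour anti-Bourgeois (Foley et al. 2018). We know of no earlier theorem which decides the competition between the two conventions from unbiased initial states in a model with endogenous roles.

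Argasinski and Rudnicki (2019) combined replicator dynamics with the state based approach of Houston and McNamara (1999). In their Owner-Intruder model each strategy has its own distribution of roles. They studied the resulting eight-dimensional system by simulation. They observed that Hawks are over-represented among Owners, and that adding Hawks or Doves moves the invasion barrier between the conventions in favour of Bourgeois.

We show that the first observation is the cause of the second, and we derive from it a global selection theorem (Theorem 1). The mechanism is the following. Against a pure Hawk, Bourgeois fights when the Hawk is the Intruder, and anti-Bourgeois fights when the Hawk is the Owner. Hawks are disproportionately Owners, so anti-Bourgeois pays for more fights. Doves are disproportionately Intruders, so Bourgeois also collects more free victories.

When both conventions are linearly stable and the initial population is not overcrowded, this advantage takes every unbiased mixture of the two conventions with Hawks or Doves to pure Bourgeois. It also overcomes any fixed bias towards anti-Bourgeois, provided that both conventions start sufficiently rare. A weaker conclusion holds in a further explicit range of parameters. Theorem 2 gives the corresponding invasion result for a class of graded contests, with no restriction on the vital rates.

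## 2 Methods

Densities are measured per nest site. Owners reproduce at rate $\Phi>0$ and their offspring become Intruders. The background death rates are $\Psi_O>0$ and $\Psi_I>0$. Each Intruder inspects random sites at rate 1. It settles in an empty site and contests an occupied one.

The rules of a contest do not depend on the roles. A Hawk takes the site from a Dove, and two Doves toss a coin. After a fight between two Hawks, each contestant is an Owner with probability $w$, is an Intruder with probability $\ell$, and is dead otherwise. In sections 2 and 3 we assume

$$0\le w,\ell\le\tfrac12,\qquad w+\ell<1,\qquad \Phi>\Psi_O(1+\Psi_I). \tag{1}$$

The last inequality says that the population can grow when rare. The choice $w=\frac12$ describes fights in which only the loser can die.

A strategy is a pair $(a_i,b_i)$ of actions as Owner and as Intruder, where 1 means Hawk and 0 means Dove. We have pure Hawk $H=(1,1)$, Bourgeois $B=(1,0)$, anti-Bourgeois $A=(0,1)$ and pure Dove $D=(0,0)$. Let $x_i$ and $y_i$ be the densities of Owners and Intruders with strategy $i$, with totals $X$ and $Y$. Put

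$$P=x_H+x_B,\quad \bar P=x_A+x_D,\quad R=y_H+y_A,\quad \bar R=y_B+y_D.$$

A peaceful Owner is evicted at rate $\alpha=R+\bar R/2$. A peaceful Intruder gains a site at rate $\beta=1-X+\bar P/2$. Escalation changes the outcome of a contest by $\mathbf v_H=(w,\ell-1)^T$ against a Hawk and by $\mathbf v_D=(\frac12,-\frac12)^T$ against a Dove. Therefore

$$
\begin{pmatrix}\dot x_i\\ \dot y_i\end{pmatrix}
=\begin{pmatrix}-\Psi_O-\alpha&\beta\\ \Phi+\alpha&-\Psi_I-\beta\end{pmatrix}
\begin{pmatrix}x_i\\ y_i\end{pmatrix}
+a_ix_i\,(R\mathbf v_H+\bar R\mathbf v_D)+b_iy_i\,(P\mathbf v_H+\bar P\mathbf v_D). \tag{2}
$$

Equivalently,

$$\dot x_i=\beta_iy_i-\mu_ix_i,\qquad \dot y_i=\varphi_ix_i-\nu_iy_i, \tag{3}$$

where $\mu_i,\varphi_i$ depend on the action as Owner and $\beta_i,\nu_i$ on the action as Intruder:

| action | $\mu_i$ | $\varphi_i$ | $\beta_i$ | $\nu_i$ |
|---|---|---|---|---|
| Dove | $\Psi_O+\alpha$ | $\Phi+\alpha$ | $\beta$ | $\Psi_I+\beta$ |
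| Hawk | $\Psi_O+(1-w)R$ | $\Phi+\ell R$ | $1-(1-w)P$ | $\Psi_I+1-\ell P$ |

The role distributions are $q_i=x_i/(x_i+y_i)$ and the strategy frequencies are $g_i=(x_i+y_i)/(X+Y)$. In these coordinates, and with $w=\ell=s/2$, system (2) is that of Argasinski and Rudnicki (2019, section 5.4), where $s$ is the probability of surviving a fight. They derive it for $Y<1$. We use the same mass action equations for all $Y$.

Summing (2) over the strategies gives

$$
\begin{aligned}
\dot X&=(1-X)Y-\Psi_OX-(1-2w)PR,\\
\dot Y&=\Phi X-(\Psi_I+1-X)Y-(1-2\ell)PR.
\end{aligned} \tag{4}
$$

Under either pure convention there are no fights, so $PR=0$. The only positive rest point of (4) is then

$$X^*=1-\frac{\Psi_O\Psi_I}{\Phi-\Psi_O},\qquad Y^*=\frac{\Phi-\Psi_O}{\Psi_I}X^*. \tag{5}$$

The cost of fighting enters through the number $u_0=w/(1-\ell)\in[0,1)$.

**Proposition 1.** *The pure Bourgeois rest point is linearly stable if and only if $u_0<\Psi_O/\Phi$. The pure anti-Bourgeois rest point is linearly stable if and only if $u_0<1/(1+\Psi_I)$. The reversed strict inequalities give instability.*

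The derivation is in Appendix 1. By (1), the first condition implies the second. Thus the two conventions support the same population, and anti-Bourgeois is stable on the larger set of parameters. This comparison gives no reason to expect Bourgeois.

## 3 Results

| symbol | meaning |
|---|---|
| $x_i,\ y_i$ | densities of Owners and Intruders with strategy $i$ |
| $q_i,\ g_i$ | fraction of Owners among $i$-strategists, frequency of strategy $i$ |
| $P,\ R$ | densities of escalating Owners and Intruders |
| $\bar P,\ \bar R$ | densities of peaceful Owners and Intruders |
| $p=g_A+g_B$ | total frequency of the two conventions |
| $u$ | value of an Intruder relative to an Owner |
| $N_i=x_i+uy_i$ | total value of the carriers of strategy $i$ |
| $\xi_i,\ \eta_i$ | $x_i/N_i$ and $y_i/N_i$ |
| $\gamma,\ \kappa$ | gain from escalating against a Dove, loss from escalating against a Hawk |

**Table 1 List of important symbols**

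**Plan of the paper:**
- range of parameters and initial states (section 3.1);
- sorting of the strategies between the roles (section 3.2);
- exact identities comparing the strategies, and the resulting Lyapunov functions (sections 3.3–3.4);
- the selection theorem and its consequences (sections 3.5–3.6);
- graded contests (section 4);
- the parameter values simulated by Argasinski and Rudnicki (section 5).

### 3.1 Range of parameters and initial states

The pure Hawk population has the rest point $(\hat x,k\hat x)$, where

$$k=\frac{(1-w)\Phi-\ell\Psi_O}{(1-w)(1+\Psi_I)-\ell}>\Psi_O,\qquad \hat x=\frac{1-\Psi_O/k}{2(1-w)}.$$

Define two regions of nonnegative states:

$$
\begin{aligned}
\Omega&=\{X\le X^*,\ Y\le Y^*\},\\
\hat\Omega&=\Omega\cap\{x_H\le\hat x,\ \ \ell x_H+(1-w)y_H\le \ell\hat x+(1-w)k\hat x\}.
\end{aligned}
$$

Both are forward invariant and contain all rest points with $X\le1$ (Appendix 1). They also contain all populations of low density. Put

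$$\rho=\frac{u_0(\Psi_I-\Psi_O+\Phi u_0)}{1-u_0}.$$

We consider two cases.

**Case I.** Both conventions are linearly stable, that is $u_0<\Psi_O/\Phi$. The phase region is $\Omega$.

**Case II.** The parameters satisfy $\frac12(X^*+\hat x)<1-\rho$. The phase region is $\hat\Omega$.

In both cases there is $\sigma>0$ such that, on the phase region,

$$1-\tfrac12(X+x_H)\ge\rho+2\sigma. \tag{6}$$

In Case II this is immediate. In Case I we can even require $1-X^*\ge\rho+2\sigma$, because

$$\rho\le\frac{\Psi_Iu_0}{1-u_0}<\frac{\Psi_I\Psi_O}{\Phi-\Psi_O}=1-X^*.$$

Since $\beta=1-\frac12(X+x_H)-\frac12x_B\ge 1-X$, the inequality

$$\beta\ge\rho+\sigma \tag{7}$$

always holds in Case I. In Case II it holds whenever $x_B\le2\sigma$.

Fix any $\delta\in(0,\frac12)$. We call an initial state **admissible** if it lies in the phase region, $X+Y\ge\delta$, and $\delta\le q_i\le1-\delta$ for all $i$. For an absent strategy $q_i$ is an auxiliary variable, which we let evolve by equation (8) below.

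All solutions considered below have admissible initial states. The letters $c$ and $C$ denote positive constants which depend only on the parameters and on $\delta$. They may change from line to line.

### 3.2 Sorting of the strategies between the roles

**Lemma 1.** *For all $t\ge0$ we have $c\le X,Y\le C$ and $c\le q_i\le1-c$. There is a time $T$, depending only on the parameters and on $\delta$, such that*

$$q_H-q_B\ge c\quad\text{and}\quad q_B-q_D\ge c\qquad\text{for }t\ge T.$$

*If $q_D\le q_B\le q_H$ at time $0$, then this order holds at all times.*

*Proof.* By (3), the log odds $\zeta_i=\log\frac{q_i}{1-q_i}$ satisfy

$$\dot\zeta_i=Z_i(t,\zeta_i),\qquad Z_i(t,\zeta)=\beta_ie^{-\zeta}-\varphi_ie^{\zeta}+\nu_i-\mu_i. \tag{8}$$

The coefficients are bounded, $\beta_i\ge1-X^*>0$ and $\varphi_i\ge\Phi$. Hence $|\zeta_i|\le C$.

At zero density the four matrices in (3) coincide. By (1) the common matrix has negative determinant, so it has a positive eigenvalue with a positive left eigenvector $(1,v)$. Each of the four matrices differs from it by $O(X+Y)$. Therefore $X+vY$ increases whenever it is small. This gives $X+Y\ge c$, and then $X,Y\ge c$.

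The first components of $\mathbf v_H$ and $\mathbf v_D$ are nonnegative, and their second components are at most $-\frac12$. Thus (2) gives

$$Z_H(t,\zeta)-Z_B(t,\zeta)\ge X/2,\qquad Z_B(t,\zeta)-Z_D(t,\zeta)\ge Ye^{\zeta}/2.$$

Also $-C\le\partial_\zeta Z_i\le0$ for bounded $\zeta$. So each of the differences $\Delta=\zeta_H-\zeta_B$ and $\Delta=\zeta_B-\zeta_D$ satisfies

$$\dot\Delta\ge c-C\max(\Delta,0).$$

It increases at rate at least $c/2$ whenever $\Delta\le c/(2C)$. Since $\Delta(0)$ is bounded, the remaining claims follow. ∎

### 3.3 Comparison of the strategies by reproductive value

It is standard to weight states by their reproductive values (Houston and McNamara 1999), also away from equilibrium (Lion 2018). Here these values depend on the unknown future of the population. We therefore treat the relative value $u$ of an Intruder as an independent variable, and compare the strategies for all $u\in[u_0,1]$ at once. Put

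$$N_i=x_i+uy_i,\qquad \xi_i=\frac{q_i}{q_i+u(1-q_i)},\qquad \eta_i=\frac{1-q_i}{q_i+u(1-q_i)}.$$

Then $x_i=\xi_iN_i$, $y_i=\eta_iN_i$, $\xi_i+u\eta_i=1$ and $\partial_u\log N_i=\eta_i$. Lemma 1 gives, uniformly in $u$,

$$c\le\xi_i,\eta_i\le C,\qquad cg_i\le x_i,y_i,N_i\le Cg_i, \tag{9}$$

$$\eta_B-\eta_H\ge c,\qquad \eta_D-\eta_B\ge c\qquad\text{for }t\ge T. \tag{10}$$

The gain from escalating against a Dove and the loss from escalating against a Hawk are

$$\gamma=(1,u)\,\mathbf v_D=\tfrac12(1-u),\qquad \kappa=-(1,u)\,\mathbf v_H=(1-\ell)(u-u_0).$$

Both are positive exactly when $u_0<u<1$. The net advantages of escalation for an Owner and for an Intruder are $E_O=\gamma\bar R-\kappa R$ and $E_I=\gamma\bar P-\kappa P$. Multiplying (2) by $(1,u)$, we obtain for each strategy present

$$\partial_t\log N_i=\Phi u-\Psi_O-(1-u)\alpha+G\eta_i+a_i\xi_iE_O+b_i\eta_iE_I, \tag{11}$$

where

$$G=(1-u)(\beta+u\alpha)-u(\Psi_I-\Psi_O+\Phi u).$$

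We use three comparisons, each defined when the strategies occurring in it are present:

$$F_1=\log\frac{N_A}{N_B},\qquad F_2=\log\frac{N_A^2}{N_HN_D},\qquad F_3=\log\frac{N_HN_D}{N_B^2}.$$

They satisfy the exact identities

$$
\begin{aligned}
\partial_tF_1-G_1\partial_uF_1={}&-\kappa N_H(\eta_B-\eta_H)-\gamma N_D(\eta_D-\eta_B)\\
&+(\kappa+\gamma)\eta_A\xi_B(N_A-N_B),
\end{aligned} \tag{12}
$$

$$
\begin{aligned}
\partial_tF_2-G_2\partial_uF_2={}&-(\kappa x_H+\gamma uy_D)(\eta_D-\eta_H)-\kappa\eta_Dx_B-\gamma\xi_Hy_B\\
&+\gamma\eta_Dx_A+\kappa\xi_Hy_A,
\end{aligned} \tag{13}
$$

$$
\begin{aligned}
\partial_tF_3-G_3\partial_uF_3={}&-2\kappa uy_H(\eta_B-\eta_H)-\gamma x_D(\eta_D-\eta_H)-\kappa\eta_Hx_B-\gamma\xi_Dy_B\\
&+\gamma\eta_Hx_A+\kappa(2\xi_B-\xi_H)y_A,
\end{aligned} \tag{14}
$$

with

$$G_1=G+\gamma(x_B+x_D-uy_A)-\kappa x_H,\qquad G_2=G+E_I,\qquad G_3=G-\gamma u\bar R.$$

The calculation is in Appendix 2.

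Identity (12) expresses the mechanism described in the Introduction. Its last term is the usual advantage of the more common convention. Its first two terms come from contests with Hawks and with Doves. By (10), both act against anti-Bourgeois for every $u\in(u_0,1)$.

### 3.4 Derivation of the Lyapunov functions

We remove the terms $G_j\partial_uF_j$ by maximizing over $u$. This requires the signs of $G_j$ at the ends of the interval. At $u=1$ we have $\gamma=0$, so

$$G_j(1)\le G(1)=-(\Phi-\Psi_O+\Psi_I)<0,\qquad j=1,2,3.$$

At $u=u_0$ we have $\kappa=0$, and

$$\frac{G_1(u_0)}{1-u_0}=1-\tfrac12(X+x_H)-\rho+\tfrac12x_D+u_0\left(\alpha-\tfrac12y_A\right)\ge2\sigma,$$

$$\frac{G_2(u_0)}{1-u_0}\ge\frac{G_3(u_0)}{1-u_0}=\beta-\rho+u_0R.$$

The first bound uses (6). The last expression is at least $\sigma$ when (7) holds.

The $G_j$ are polynomials in $u$ with bounded coefficients. Hence we can fix an interval $J=[u_-,u_+]\subset(u_0,1)$, depending only on the parameters, such that

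$$G_j(u_-)\ge0\ge G_j(u_+). \tag{15}$$

This holds on the whole phase region for $j=1$, and wherever (7) holds for $j=2,3$. On $J$ we have $u,\gamma,\kappa\ge c$. Define

$$L_j(t)=\max_{u\in J}F_j(u,t).$$

These functions are locally Lipschitz, and inequalities for their derivatives are meant for almost every $t$. We write $p=g_A+g_B$ and $L_1^\pm=\max(\pm L_1,0)$.

**Lemma 2.**

*(i) Suppose that $A$ and $B$ are present. For $t\ge T$,*

$$\dot L_1\le-c(1-p)+CpL_1^+-cp\tanh(L_1^-/2). \tag{16}$$

*If $q_D\le q_B\le q_H$ initially, then $\dot L_1\le CL_1^+$ for all $t\ge0$.*

*(ii) Suppose that $A$, $H$ and $D$ are present. Then $\dot L_2\le-c+Cg_A$ whenever $t\ge T$ and (7) holds.*

*(iii) Suppose that $B$ and at least one of $H,D$ are present. There is a locally Lipschitz function $L(t)$ with*

$$\left|L-\log\frac{g_H+g_D}{g_B}\right|\le C \tag{17}$$

*such that $\dot L\le-c+Cg_A$ whenever $t\ge T$ and (7) holds.*

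*Proof.* Let $L_j$ be differentiable at $t$, and let $u$ be a maximizer at that time. The function $L_j-F_j(u,\cdot)$ is nonnegative and vanishes at $t$, so $\dot L_j=\partial_tF_j(u,t)$. Moreover, $\partial_uF_j$ is zero if $u$ is interior, nonpositive if $u=u_-$, and nonnegative if $u=u_+$. Whenever (15) holds, we therefore have $G_j\partial_uF_j\le0$. So $\dot L_j$ is at most the right side of the corresponding identity (12)–(14), evaluated at $u$.

(i) At the maximizer, $N_A-N_B=(N_A+N_B)\tanh(L_1/2)$. Now (16) follows from (9), (10) and (12). If the $q_i$ are initially ordered, Lemma 1 shows that the first two terms on the right of (12) are nonpositive at all times. This gives the second claim.

(ii) By (9) and (10), the first line on the right of (13) is at most $-c(g_H+g_D+g_B)=-c(1-g_A)$. The second line is at most $Cg_A$.

(iii) Suppose first that both $H$ and $D$ are present. The argument for (ii), applied to (14), gives $\dot L_3\le-c+Cg_A$. This controls the product of the Hawk and Dove frequencies. To control each factor, put

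$$L_H=\log\frac{N_H}{N_B}\Big|_{u=u_0},\qquad L_D=\log\frac{N_D}{N_B}\Big|_{u=1}.$$

Evaluating (11) at $u=u_0$ and at $u=1$ respectively, we get

$$
\begin{aligned}
\dot L_H&=-G_3(u_0)(\eta_B-\eta_H)+\gamma\eta_H\bar P\le-c+C(g_A+g_D),\\
\dot L_D&=G(1)(\eta_D-\eta_B)+\kappa\xi_BR\le-c+C(g_A+g_H).
\end{aligned} \tag{18}
$$

Let

$$L=\max\{L_H,\ L_D,\ \tfrac12L_3+M\},$$

with a constant $M$ to be chosen. By (9), $L_H$ and $L_D$ differ by bounded amounts from $\log(g_H/g_B)$ and $\log(g_D/g_B)$, and $|L_3-L_H-L_D|\le C$.

If $L=L_H$, then $L_D-L_H\le C-2M$, so $g_D\le Ce^{-2M}$. Likewise $L=L_D$ implies $g_H\le Ce^{-2M}$. The constants here and in (18) do not depend on $M$. Fix $M$ large. Then whichever function attains the maximum has derivative at most $-c+Cg_A$, and (17) holds.

If $D$ is absent, take $L=L_H$. If $H$ is absent, take $L=L_D$. In these cases (18) applies directly. ∎

### 3.5 Obtained selection theorem

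**Theorem 1.** *Assume (1) and either Case I or Case II, and fix $\delta\in(0,\frac12)$. There is $\varepsilon>0$, depending only on the parameters and on $\delta$, with the following property. Let the initial state be admissible and satisfy at least one of the conditions*

*(a) $q_D\le q_A=q_B\le q_H$ and $g_B>g_A\,(g_A+g_B)^{\varepsilon}$;*

*(b) $g_A^2\le\varepsilon\,g_Hg_D$.*

*Then:*

*(i) Anti-Bourgeois dies out: $g_A(t)\to0$ exponentially.*

*(ii) In Case I, if $g_B(0)>0$, the solution converges to the pure Bourgeois rest point, and $g_B(t)\to1$ exponentially.*

*(iii) In Case II, if $g_B(0)>0$, Bourgeois persists and Owners end up more aggressive than Intruders:*

$$\liminf_{t\to\infty}g_B>0,\qquad \liminf_{t\to\infty}\left(\frac PX-\frac RY\right)>0.$$

*Proof.* For (i) we may assume $g_A(0)>0$. Put $\theta=-\log p$. The per capita growth rates of the strategies are bounded, so $|\dot p|\le Cp(1-p)$. Hence

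$$|\dot\theta|\le C(1-p),\qquad p\theta\le1-p\le\theta. \tag{19}$$

**Step 1: a trapping region.** Suppose that $B$ is present, and put $\Lambda=L_1-\varepsilon_1\theta$ with a small constant $\varepsilon_1>0$. We claim that if $\Lambda(t_1)<0$ for some $t_1\ge T$, then $g_A\to0$ exponentially.

While $\Lambda<0$ we have $L_1^+\le\varepsilon_1\theta$. By (16) and (19),

$$\dot\Lambda\le-(c-C\varepsilon_1)(1-p)-cp\tanh(L_1^-/2).$$

Fix $\varepsilon_1$ so that $C\varepsilon_1\le c/2$. Then $\Lambda$ does not increase after $t_1$. With $\lambda=-\Lambda(t_1)>0$, this gives $\varepsilon_1\theta+L_1^-\ge\lambda$ for all $t\ge t_1$.

Thus at each such time either $\theta\ge\lambda/(2\varepsilon_1)$ or $L_1^-\ge\lambda/2$. In both situations $(1-p)+p\tanh(L_1^-/2)$ is bounded below by a positive number independent of $t$. So $\Lambda$ decreases at least linearly. By (9) and $p\ge g_A$,

$$\Lambda\ge(1+\varepsilon_1)\log g_A-C,$$

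and the claim follows.

**Step 2: condition (a).** Here $B$ is present. Since $q_A=q_B$ initially,

$$L_1(0)=\log\frac{g_A(0)}{g_B(0)}<\varepsilon\theta(0).$$

On $[0,T]$, Lemma 2(i) and (19) give $\dot L_1\le CL_1^+$ and $\dot\theta\ge-C\theta$. If $\theta(0)>0$, Gronwall's inequality gives

$$L_1(T)\le\varepsilon e^{CT}\theta(0)\le\varepsilon e^{2CT}\theta(T).$$

So $\Lambda(T)<0$ when $\varepsilon<\varepsilon_1e^{-2CT}$. If $\theta(0)=0$, then $L_1$ starts negative and cannot increase, and again $\Lambda(T)<0$. In both situations Step 1 applies.

**Step 3: condition (b).** Here $H$ and $D$ are present. Growth rates are bounded on $[0,T]$, so $L_2(T)\le\log\varepsilon+C$. At all times $g_A^2\le Ce^{L_2}$.

Let $t_1\in[T,\infty]$ be the infimum of the times $t\ge T$ at which (7) fails. Choose $\varepsilon$ so small that $L_2\le L_2(T)+1$ makes the bound in Lemma 2(ii) at most $-c/2$. Then $L_2$ decreases at least at this rate between $T$ and $t_1$. Therefore

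$$g_A(t)\le C\sqrt\varepsilon\,e^{-c(t-T)}\qquad\text{for }T\le t\le t_1.$$

If $t_1=\infty$, we are done. Otherwise $\beta(t_1)\le\rho+\sigma$, and (6) gives $x_B(t_1)\ge2\sigma$. For small $\varepsilon$ this implies $L_1(t_1)<0$, so Step 1 applies. This proves (i).

**Step 4: convergence in Case I.** Inequality (7) always holds. By (i) and Lemma 2(iii), $\dot L\le-c$ for large $t$. Together with (17), this shows that $g_B\to1$ exponentially. If $H$ and $D$ are both absent, this already follows from (i).

The $\omega$-limit set is therefore a compact invariant set of pure Bourgeois states, with $c\le X\le X^*$ and $c\le Y\le Y^*$. On such states the dynamics is (4) with $PR=0$. This planar system is cooperative. Hence its flow preserves the componentwise order, and a solution with nonnegative initial velocity is nondecreasing (Smith 1995, chapter 3).

Take a small $X_1\in(0,X^*)$ and $Y_1=\Psi_OX_1/(1-X_1)$, so that $(X_1,Y_1)$ lies below the limit set. At this point $\dot X=0$ and

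$$\dot Y=X_1\left[\Phi-\Psi_O-\frac{\Psi_O\Psi_I}{1-X_1}\right]>0.$$

The solution from $(X_1,Y_1)$ therefore increases to the only positive rest point $(X^*,Y^*)$. The limit set is invariant, so it lies above this solution at every time. Hence it equals $\{(X^*,Y^*)\}$. This proves (ii).

**Step 5: persistence in Case II.** If $H$ and $D$ are both absent, then $g_B\to1$ by (i). Otherwise (17) gives $x_B\le Ce^{-L}$, so (7) holds whenever $L$ exceeds some constant $L_0$. For large $t$ we thus have $\dot L\le-c$ whenever $L>L_0$. Hence $\limsup L\le L_0$. Together with (17) and (i), this gives $\liminf g_B>0$.

For $t\ge T$ we have $q_H\ge q_B\ge q_D$, so

$$x_HY-y_HX=\sum_j(x_Hy_j-y_Hx_j)\ge-Cg_A.$$

Therefore $P/X-R/Y\ge x_B/X-Cg_A$. This proves (iii). ∎

### 3.6 Consequences for the selection of the convention

Consider Case I and admissible initial states in which all $q_i$ are equal. Theorem 1 gives convergence to pure Bourgeois in each of the following situations.

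- **Unbiased start.** Let $g_A=g_B>0$ and $g_H+g_D>0$. Then (a) holds, however few Hawks or Doves there are. Condition (a) also holds near such states and whenever $g_B>g_A$. So, for given initial density and role distribution, the basin of Bourgeois fills more than half of the strategy simplex.
- **Biased origin from rarity.** Let $g_A=mg_B>0$, with $m$ arbitrarily large. Then (a) holds once $(g_A+g_B)^\varepsilon<1/m$. The rest of the population may be any mixture of Hawks and Doves, including a pure one.
- **A threshold for anti-Bourgeois only.** Let $g_A\le\sqrt{\varepsilon g_Hg_D}$. Then any positive frequency of Bourgeois suffices. Anti-Bourgeois dies out even when Bourgeois is absent.

Hawks or Doves are necessary for the bias. If both are absent, (2) leaves the set $\{x_A=x_B,\ y_A=y_B\}$ invariant. This agrees with the barrier at one half which Argasinski and Rudnicki (2019) found numerically for the two conventions alone.

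The bias also survives a small asymmetry in the opposite direction.

**Corollary 1.** *In Case I, fix a compact set of initial states covered by Theorem 1(ii). Give Owners and Intruders different fight outcomes $(w_O,\ell_O)$ and $(w_I,\ell_I)$. If both pairs are sufficiently close to $(w,\ell)$, then all solutions starting in this set still converge to pure Bourgeois. In particular, this holds when Intruders are slightly better fighters than Owners.*

*Proof.* The pure Bourgeois rest point involves no fights, so it is unchanged. By Proposition 1 it is linearly stable. A quadratic Lyapunov function of the linearization gives a neighbourhood which is attracted to it in all nearby models. In the original model the whole compact set lies inside this neighbourhood after some finite time. By continuous dependence, the same holds in nearby models. ∎

## 4 General case: contests with graded escalation

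Now let the actions be real numbers describing levels of escalation. A contestant using $a$ against $b$ ends as an Owner with probability $w(a,b)$ and as an Intruder with probability $\ell(a,b)$, whatever its previous role. Its survival probability is $s(a,b)=w(a,b)+\ell(a,b)\le1$. The ecology is as in section 2, with arbitrary positive $\Phi,\Psi_O,\Psi_I$. We make two assumptions.

**(G1)** Escalation helps to win: $w$ is nondecreasing in its first argument, and $w(a,b)>w(b,b)$ for $a>b$.

**(G2)** Escalation is less useful against an escalating opponent: for $a>b$, the functions $w(a,\cdot)-w(b,\cdot)$ and $s(a,\cdot)-s(b,\cdot)$ are nonincreasing, and their sum is strictly decreasing.

The contest of section 2 satisfies both. So does its mixed extension, in which an action is a probability of playing Hawk. We call a strategy role-blind if it uses the same action in both roles.

**Theorem 2.** *Assume (G1) and (G2). Consider a rest point with $X\le1$ composed of finitely many role-blind strategies, each present in both roles. Let $a>b$ be any two of their actions. Then the rare strategy "$a$ as Owner, $b$ as Intruder" has a strictly positive growth rate. The rare strategy "$b$ as Owner, $a$ as Intruder" has a strictly negative growth rate.*

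*Proof.* Index the residents by their actions $j$. A strategy using $a$ as Owner and $b$ as Intruder obeys (3) with

$$
\begin{aligned}
\mu(a)&=\Psi_O+\sum_jy_j\,(1-w(a,j)),&\qquad \varphi(a)&=\Phi+\sum_jy_j\,\ell(a,j),\\
\beta(b)&=1-X+\sum_jx_j\,w(b,j),& \nu(b)&=\Psi_I+1-\sum_jx_j\,\ell(b,j).
\end{aligned}
$$

At the rest point $x_j/y_j=\beta(j)/\mu(j)$. By (G1) this ratio is strictly increasing in $j$.

Since the resident $b$ is at rest, we can define

$$u=\frac{\beta(b)}{\nu(b)}=\frac{\mu(b)}{\varphi(b)}>0.$$

Also $\nu(b)-\beta(b)\ge\Psi_I$, so $u<1$. By (G2), the function

$$\Delta(j)=(1-u)\,[w(a,j)-w(b,j)]+u\,[s(a,j)-s(b,j)]$$

is strictly decreasing. Put

$$E_O=u\varphi(a)-\mu(a)=\sum_jy_j\Delta(j),\qquad E_I=\beta(a)-u\nu(a)=\sum_jx_j\Delta(j).$$

Then

$$YE_I-XE_O=\sum_{j>j'}(x_jy_{j'}-x_{j'}y_j)\,(\Delta(j)-\Delta(j'))<0.$$

Since the resident $a$ is at rest, we also have $0=\dot x_a+u\dot y_a=x_aE_O+y_aE_I$. These two relations force $E_O>0>E_I$.

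The linearized dynamics gives $\frac{d}{dt}(x+uy)=xE_O$ for the first rare strategy and $\frac{d}{dt}(x+uy)=yE_I$ for the second. Both matrices have positive off-diagonal entries, so their leading eigenvectors are positive. Evaluating the two identities on these eigenvectors gives the signs of the leading eigenvalues. ∎

## 5 Example: the parameter values of Argasinski and Rudnicki

For $w=\ell=s/2$ we have $u_0=s/(2-s)$, so Case I is

$$s<\frac{2\Psi_O}{\Phi+\Psi_O}.$$

Since $X^*<1$ and $\hat x<1/(2-s)$, a sufficient condition for Case II is $\rho\le\frac{1-s}{2(2-s)}$. This is equivalent to

$$s(2-s)(\Psi_I-\Psi_O)+s^2\Phi\le(1-s)^2. \tag{20}$$

The vital rates are measured per inspection. Hence (20) holds for every fixed $s<1$ once inspections are sufficiently frequent compared with births and background deaths.

The first parameter set of Argasinski and Rudnicki (2019) is $s=0.001$, $\Psi_O=0.01$, $\Psi_I=0.2$, $\Phi=0.05$. It belongs to Case I.

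Their second set is $s=0.4$, $\Psi_O=0.01$, $\Psi_I=0.2$, $\Phi=0.8$. Here $u_0=0.25$, so pure Bourgeois is unstable and pure anti-Bourgeois is stable. Condition (20) reads $0.2496\le0.36$, so we are in Case II. Their simulation starts from $X+Y=0.007$, $q_i=0.1$ and $g_i=0.25$. This state lies in $\hat\Omega$ and satisfies (a). Theorem 1 therefore proves the extinction of anti-Bourgeois and the persistence of Bourgeois seen in that simulation. The only stable pure convention is the one that is eliminated.

## 6 Discussion

We have shown that, in the state based Owner-Intruder game with costly fights, the choice between the two conventions needs no added asymmetry. Ownership records the results of earlier contests. If aggressiveness varies heritably, the role of an opponent therefore carries information about its behaviour, and Bourgeois responds to this information correctly. The idea that winners accumulate among Owners is known for fighting ability (Leimar and Enquist 1984). Here the accumulating trait is the strategy itself, so the asymmetry is generated by the four classical strategies alone.

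The argument depends on keeping a separate role distribution for each strategy. If all $q_i$ were held equal, the first two terms on the right of (12) would vanish. The result concerns the origin of a convention. An established anti-Bourgeois population remains locally stable under the condition of Proposition 1.

Several questions remain open. In Case II we have not identified the limit set. When pure Bourgeois is unstable, the simulation of Argasinski and Rudnicki suggests convergence to a mixture of Bourgeois and Hawks. Outside Cases I and II, and for graded contests, our only selection result is the invasion statement of Theorem 2. Finally, the model is deterministic and clonal, so drift, recurrent mutation and recombination between the two components of a strategy require a separate analysis.

## Appendix 1 Derivation of the invariant regions and stability conditions

**Invariant regions.** Both regions are polyhedra, so it suffices to check that the vector field does not point outwards on any face. The faces $x_i=0$ and $y_i=0$ are covered by $\beta_i,\varphi_i\ge0$. By (4),

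$$\dot X\le(1-X^*)(Y-Y^*)\le0\quad\text{on }X=X^*,$$

$$\dot Y\le(\Phi+Y^*)(X-X^*)\le0\quad\text{on }Y=Y^*.$$

For $\hat\Omega$ put $h=\ell x_H+(1-w)y_H$. From (3), using $P\ge x_H$ and $R\ge y_H$ in the first line,

$$
\begin{aligned}
\dot x_H&\le y_H\,[1-2(1-w)x_H]-\Psi_Ox_H,\\
\dot h&=[(1-w)(1+\Psi_I)-\ell]\,(kx_H-y_H).
\end{aligned} \tag{21}
$$

On the face $x_H=\hat x$, the bound on $h$ gives $y_H\le k\hat x$. Hence $\dot x_H\le\Psi_O(y_H/k-\hat x)\le0$. On the face where $h$ is maximal, $x_H\le\hat x$ gives $y_H\ge k\hat x$. Hence $\dot h\le0$.

At a nonzero rest point with $X\le1$, (4) gives $(1-X)Y\ge\Psi_OX$ and $(\Phi-\Psi_O)X\ge\Psi_IY$. These imply $X\le X^*$ and $Y\le Y^*$. Further, (21) gives $y_H=kx_H$ and $x_H\le\hat x$. So the rest point lies in $\hat\Omega$.

**Proof of Proposition 1.** At either pure convention the Jacobian is block triangular. The resident block is

$$\begin{pmatrix}-Y^*-\Psi_O&1-X^*\\ \Phi+Y^*&-\Psi_I-1+X^*\end{pmatrix}.$$

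It has negative trace and determinant $\Psi_IY^*>0$, so it is stable.

The block of an absent strategy is its matrix in (3). It is stable if and only if $\mathcal O\mathcal I<1$, and unstable if $\mathcal O\mathcal I>1$. Here $\mathcal O=\varphi_i/\mu_i$ depends only on the action as Owner, and $\mathcal I=\beta_i/\nu_i$ only on the action as Intruder. The resident has $\mathcal O\mathcal I=1$. So the rest point is linearly stable exactly when each change of a single action lowers the corresponding factor.

At pure Bourgeois,

$$\mathcal O_{\rm Dove}=\frac{\Phi+Y^*/2}{\Psi_O+Y^*/2}<\frac{\Phi}{\Psi_O}=\mathcal O_{\rm Hawk},$$

$$\mathcal I_{\rm Dove}=\frac{1-X^*}{\Psi_I+1-X^*}=\frac{\Psi_O}{\Phi},\qquad \mathcal I_{\rm Hawk}=\frac{1-X^*+wX^*}{\Psi_I+1-X^*+(1-\ell)X^*}.$$

Thus $\mathcal I_{\rm Hawk}-\mathcal I_{\rm Dove}$ has the sign of $u_0-\Psi_O/\Phi$.

At pure anti-Bourgeois,

$$\mathcal I_{\rm Dove}=\frac{1-X^*/2}{\Psi_I+1-X^*/2}<\frac1{1+\Psi_I}=\mathcal I_{\rm Hawk},$$

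$$\mathcal O_{\rm Dove}=\frac{\Phi+Y^*}{\Psi_O+Y^*}=1+\Psi_I,\qquad \mathcal O_{\rm Hawk}=\frac{\Phi+Y^*-(1-\ell)Y^*}{\Psi_O+Y^*-wY^*}.$$

Thus $\mathcal O_{\rm Hawk}-\mathcal O_{\rm Dove}$ has the sign of $u_0-1/(1+\Psi_I)$. ∎

## Appendix 2 Derivation of the comparison identities

We use repeatedly

$$\eta_ix_i=\xi_iy_i,\qquad \xi_i-\xi_j=u(\eta_j-\eta_i),\qquad \eta_i\xi_j-\xi_i\eta_j=\eta_i-\eta_j.$$

**Identity (12).** Put $e=\partial_uF_1=\eta_A-\eta_B$. By (11),

$$\partial_tF_1=Ge+\gamma\,[\eta_A(x_A+x_D)-\xi_B(y_B+y_D)]-\kappa\,[\eta_A(x_H+x_B)-\xi_B(y_H+y_A)].$$

The terms in brackets can be grouped as

$$
\begin{aligned}
\eta_Ax_H-\xi_By_H&=ex_H+N_H(\eta_B-\eta_H),\\
\eta_Ax_D-\xi_By_D&=ex_D-N_D(\eta_D-\eta_B),\\
\eta_Ax_B-\xi_By_A&=-\eta_A\xi_B(N_A-N_B),\\
\eta_Ax_A-\xi_By_B&=e(x_B-uy_A)+\eta_A\xi_B(N_A-N_B).
\end{aligned}
$$

Substitution gives (12).

**Identity (13).** Here $\partial_uF_2=2\eta_A-\eta_H-\eta_D$. By (11),

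$$
\begin{aligned}
\partial_tF_2&=G\,\partial_uF_2+(2\eta_A-\eta_H)E_I-\xi_HE_O\\
&=(G+E_I)\,\partial_uF_2+\gamma(\eta_D\bar P-\xi_H\bar R)-\kappa(\eta_DP-\xi_HR).
\end{aligned}
$$

It remains to substitute

$$
\begin{aligned}
\eta_D\bar P-\xi_H\bar R&=-uy_D(\eta_D-\eta_H)-\xi_Hy_B+\eta_Dx_A,\\
\eta_DP-\xi_HR&=x_H(\eta_D-\eta_H)+\eta_Dx_B-\xi_Hy_A.
\end{aligned}
$$

**Identity (14).** Here $\partial_uF_3=\eta_H+\eta_D-2\eta_B$, so $\xi_H-2\xi_B=-\xi_D-u\,\partial_uF_3$. By (11),

$$\partial_tF_3=G\,\partial_uF_3+\gamma\,[(\xi_H-2\xi_B)\bar R+\eta_H\bar P]-\kappa\,[(\xi_H-2\xi_B)R+\eta_HP].$$

The two brackets are

$$
\begin{aligned}
(\xi_H-2\xi_B)\bar R+\eta_H\bar P&=-u\bar R\,\partial_uF_3-x_D(\eta_D-\eta_H)-\xi_Dy_B+\eta_Hx_A,\\
(\xi_H-2\xi_B)R+\eta_HP&=2uy_H(\eta_B-\eta_H)+\eta_Hx_B-(2\xi_B-\xi_H)y_A.
\end{aligned}
$$

Substitution gives (14).
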